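\documentclass[12pt,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{parskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Many Half-Average Nulls?\\
A Worst-Case $(5/4)^C$ Threshold for Instant-Runoff Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Many Half-Average Nulls?}
\institute{}
\maketitle

\begin{abstract}
A SHANGRLA audit confirms an election outcome by checking assertions that
nonnegative functions of the votes, called assorters, have mean greater than
$1/2$. For plurality with $C$ candidates, $C-1$ assertions suffice, and each
is at least as hard to falsify as the outcome. We determine how fast the number
of assertions for instant-runoff voting (IRV) must grow, in the worst case, if
each may lose only a factor polynomial in $C$ relative to the margin. Voters may
rank any number of candidates, and the margin $v$ is the smallest share of the
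vote, allowing fractional cards, that can change the winner. If
$v\ge e^{-o(C)}$, then $(5/4+o(1))^C$ assertions suffice, losing a factor of at
most $6C^2$. They use a new kind of assorter, based on parity. The base $5/4$
is optimal: for every $\beta<5/4$ and every polynomial allowance, there are
elections with inverse-polynomial margins for which $\beta^C$ assertions do not
suffice. This holds for arbitrary assorters that depend on the votes on a card,
even ones tailored to the election. There are also elections with margin of
order at least $1/C$ in which any fixed, sufficient set of at most $e^{\sqrt C}$
such assertions takes $C^{\Omega(\log C)}$ uniformly sampled cards to check,
whatever tests are used.
\end{abstract}

\textbf{Keywords}: risk-limiting audits, assorters, ranked-choice voting,
lower bounds

\section{Introduction}

A \emph{risk-limiting audit} (RLA) examines paper ballot cards in such a way
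that a wrong reported outcome escapes correction with probability at most
$\alpha$. Stark's SHANGRLA framework \cite{stark20} builds RLAs from
\emph{assertions} that together imply that the outcome is right. Each says that
a list of nonnegative numbers, one per card, has mean greater than $1/2$. The
audit tests the complementary \emph{half-average nulls} at level $\alpha$ and
confirms the outcome if it rejects them all.

\paragraph{Assertions for IRV.}
For plurality, approval, and Borda, the SHANGRLA assertions are necessary as
well as sufficient. For IRV, SHANGRLA uses the assertions of RAIRE
\cite{raire}, which are only sufficient, and Stark suggests that sharper audits
may exist \cite[\S2.6]{stark20}. There is much room to look: any linear
inequality among counts of ballot types can be turned into an assertion
\cite{blom21}.

With $C$ candidates, RAIRE selects from a vocabulary of order $C^22^C$
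assertions. AWAIRE \cite{awaire} rules out the $C!-(C-1)!$ alternative
elimination orders adaptively, and a later version groups those orders to save
computation \cite{awaire24}. These methods work well on real elections. They
leave open whether better assorters could always do the job with a short list.

\paragraph{Other measures of the complexity of IRV.}
Chevaleyre et al.\ \cite{chevaleyre} study the space needed to summarize part
of an IRV electorate exactly. De Panafieu, Durand, and Lang \cite{panafieu}
determine how many bits voters must send. Neither result answers the auditor's
question. An auditor has a margin to work with, knows the reported votes, and
can choose assertions to suit them.

\paragraph{What is new.}
We ask how many assertions are needed if none may be much easier to falsify
than the outcome itself, where ``much'' means more than a polynomial factor in
$C$. For margins that are not exponentially small, the worst-case answer grows
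exponentially, with base exactly $5/4$. To our knowledge, no lower bound for
arbitrary assorters was previously known, nor any such guarantee with base less
than 2. We also show that far shorter lists can force superpolynomial samples.
Section~\ref{sec:results} has the precise statements.

\paragraph{What is borrowed.}
Testing whether a set is empty by a random parity is a classical device
\cite{razborov}, as is simulating a channel by rejection sampling from a shared
list \cite{harsha}. Bartholdi and Orlin \cite{bartholdi} used near-ties to
encode choices in an elimination count. Bounding a number of inequalities by
averaging the points that one of them excludes resembles the hiding-set method
\cite{kaibel}. Theorem~\ref{thm:few} uses hypercontractivity as it is used in
one-way communication complexity \cite{gavinsky}.

\section{Cutting Assertions Some Slack}

\subsection{Elections and margins}

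There are $C\ge2$ candidates. A \emph{ballot} is an ordered list of distinct
candidates, of any length from $0$ to $C$. A \emph{profile} is a probability
distribution on ballots. The distance between profiles is
$\|p-q\|\equiv\frac12\sum_b|p(b)-q(b)|$. An \emph{election} is a collection of
$N$ cards, each showing a ballot. Throughout, $p$ is its profile and $w$ is its
winner. Until Section~\ref{sec:cvr}, the cast vote records (CVRs) are
error-free, so $p$ is also the reported profile.

In each round of IRV, a ballot counts toward the \emph{tally} of its
highest-ranked standing candidate, if it has one. A candidate with the smallest
tally is eliminated, and the last one standing wins. The \emph{margin} is
\[
 v\equiv\inf\{\|p-q\|:\text{under $q$, some way of breaking ties elects someone
 other than $w$}\}.
\]
This is the CVR margin proportion of \cite{mismatch}, except that we allow
fractions of cards and treat ties pessimistically.

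\subsection{Assertions and slack}

An \emph{assorter} is a nonnegative function $A$ on ballots. It may be chosen
with full knowledge of $p$. Let $\bar A(q)$ be its mean under $q$. Its assertion
is $\bar A(q)>1/2$, and its \emph{null} is the convex set
$\{q:\bar A(q)\le1/2\}$.

A set of assertions is \emph{sufficient} if they are all true for $p$ and
together imply that $w$ wins. Conventions about ties and fractional cards do not
matter here. The sets we construct imply that $w$ wins for all profiles and all
ways of breaking ties. Our lower bounds use only that the set excludes every
$N$-card election that $w$ loses however ties are broken.

The \emph{slack} of an assertion is the smallest fraction of the $N$ cards that
must be changed to make it false. In a plurality contest, every SHANGRLA
assertion has slack at least the margin. Small slack makes an assertion
expensive to check.

\begin{lemma}\label{lem:slack}
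Consider an assertion with slack $\varepsilon$.
\begin{enumerate}
\item[(i)] If its null contains a profile $q$, then
$\varepsilon\le\|p-q\|+1/N$.
\item[(ii)] Draw cards uniformly at random, with or without replacement. Any
level-$\alpha$ test of the null, whether or not it uses CVRs, rejects within $n$
draws with probability at most $\alpha+n\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The profile $q$ results from moving mass $x=\|p-q\|$. Replace the
$\lceil xN\rceil$ cards with the largest values of $A$ by a ballot that
minimizes $A$. That lowers the mean at least as much.

(ii) Change $\varepsilon N$ cards to make the null true, leaving the CVRs alone.
Run the test on both elections with the same randomness. The runs agree through
$n$ draws unless a changed card is drawn, which has probability at most
$n\varepsilon$. \qed
\end{proof}

\subsection{Results}\label{sec:results}

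\begin{theorem}\label{thm:upper}
Every IRV election with $C$ candidates and margin $v>0$ has a sufficient set of
at most
\[
 (5/4)^C\exp\Big(O\big(\sqrt{C\ln(C/v)}\big)\Big)
\]
assertions, each with slack at least $v/(6C^2)$. With error-free CVRs, a
comparison audit confirms them all in
$\lceil 24C^2\ln(1/\alpha)/v\rceil$ draws.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\beta\in(1,5/4)$ there are constants $H>0$ and $\theta\in(0,1)$ with
the following property. For all integers $C$ and $d$ with $1\le d\le C/H$, there
is an IRV election with $C$ candidates, at most $(HC)^{d+1}$ cards, and margin
$v\ge(3/5)^d/H$, in which every sufficient set of at most $\beta^C$ assertions
contains one with slack at most $50\,\theta^d v$.
\end{theorem}

For any fixed $r$, taking $d$ to be a large multiple of $\ln C$ gives an election
with inverse-polynomial margin in which some slack must fall below $v/C^r$.
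Together, the two theorems locate the threshold.

\begin{corollary}
Fix $r\ge3$ and a sequence $v_C$ with $\ln(1/v_C)/\ln C\to\infty$ and
$\ln(1/v_C)/C\to0$. Let $K_C$ be the least $K$ such that every $C$-candidate IRV
election with margin $v\ge v_C$ has a sufficient set of at most $K$ assertions,
each with slack at least $v/C^r$. Then
\[
 \lim_{C\to\infty}K_C^{1/C}=5/4.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, fix
$\beta\in(1,5/4)$ and use Theorem~\ref{thm:lower} with
$d=\lfloor\ln(1/v_C)\rfloor$. For large $C$ we have $d\le C/H$,
$(3/5)^d/H\ge e^{-d}\ge v_C$, and $50\,\theta^d<C^{-r}$. \qed
\end{proof}

Far below the threshold, the loss is larger.

\begin{theorem}\label{thm:few}
Let $d$ and $t$ be positive integers with $h\equiv dt\ge3$. There is an IRV
election with $C=5h+2$ candidates and margin at least $2^{-d}/725$ in which, for
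every $K$, every sufficient set of $K$ assertions contains one with slack at most
\[
 \left(\frac{e\,(d+2\ln K)}{h}\right)^{d/2}.
\]
\end{theorem}

For instance, suppose $K\le e^{\sqrt C}$ and $\alpha\le1/4$, and the audit is to
confirm the correct outcome with probability at least $1/2$. For fixed $d$, the
margin is bounded below by a constant, yet Lemma~\ref{lem:slack} shows that
$\Omega(C^{d/4})$ draws are needed. For $t=2^d$, the margin is at least
$1/(725C)$ and $C^{\Omega(\log C)}$ draws are needed. The longer list in
Theorem~\ref{thm:upper} confirms the latter election in $O(C^3\ln(1/\alpha))$
draws.

\section{Odds and Evens}\label{sec:upper}

Suppose Alice, Bob, and Carol are standing, and consider a card that ranks
Alice. Let $x=-1$ if it ranks Bob above her and $x=1$ otherwise. Define $y$
likewise for Carol. The card contributes $(1+x+y+xy)/4$ to Alice's tally, so we
can check the tally by checking the means of four parities. With many candidates
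standing there are many parities, but a small sample of them approximates the
tally, and one parity can serve many sets of standing candidates.

\subsection{A library of parities}

\begin{lemma}\label{lem:library}
For $0<\delta\le1/2$ there is a family $\mathcal T$ of sets of candidates, with
\[
 \ln|\mathcal T|\le C\ln(5/4)+O\big(\sqrt{C\ln(1/\delta)}+\ln(C/\delta)\big),
\]
such that for every nonempty set $Z$ of candidates, some probability
distribution $\mu_Z$ on $\mathcal T$ satisfies
\begin{equation}\label{eq:library}
 \big|\E_{T\sim\mu_Z}(-1)^{|U\cap T|}-1_{U\cap Z=\emptyset}\big|\le\delta
 \quad\text{for all sets $U$ of candidates.}
\end{equation}
\end{lemma}

\begin{proof}
The uniform distribution on subsets of $Z$ satisfies (\ref{eq:library}) with no
error. Let $\lambda\equiv\sqrt{(C/2)\ln(4/\delta)}$, and let $Q_Z$ be that
distribution conditioned on $|T|\le|Z|/2+\lambda$. By Hoeffding's inequality,
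the conditioning discards probability at most $\delta/4$. Thus $Q_Z$ satisfies
(\ref{eq:library}) with error at most $\delta/2$.

Let $P$ include each candidate independently with probability $1/5$, so
$P(T)=(4/5)^C4^{-|T|}$. For all $Z$ and $T$,
\[
 \frac{Q_Z(T)}{P(T)}\le 2\cdot2^{-|Z|}\,4^{|Z|/2+\lambda}(5/4)^C
 =2\cdot4^\lambda(5/4)^C\equiv\Lambda.
\]
Let $n\equiv\lceil24C/\delta^2\rceil$. Make $\lceil2\Lambda n\rceil$ independent
draws from $P$, and let $\mathcal T$ be the sets drawn. For each $Z$, accept each
draw $T$ independently with probability $Q_Z(T)/(\Lambda P(T))$, and let $\mu_Z$
be the empirical distribution of the accepted draws.

The number accepted is binomial with mean at least $2n$, so by the Chernoff bound
it is less than $n$ with probability at most $e^{-n/4}$. Given their number, the
accepted draws are independent with law $Q_Z$. If there are at least $n$, then
for each $U$ the means of $(-1)^{|U\cap T|}$ under $\mu_Z$ and $Q_Z$ differ by
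more than $\delta/2$ with probability at most $2e^{-n\delta^2/8}\le2e^{-3C}$.
The chance of any failure is therefore at most
$2^Ce^{-n/4}+2\cdot4^Ce^{-3C}<1$. \qed
\end{proof}

The library $\mathcal T$ depends only on $C$ and $\delta$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\delta\equiv v/(3C^2)$. For a candidate $c$ and $T\in\mathcal T$, define
\[
 \chi_{c,T}(b)\equiv
 \begin{cases}
 0, & \text{$b$ does not rank $c$},\\
 1, & \text{$b$ ranks $c$, with an even number of members of $T$ above $c$},\\
 -1, & \text{$b$ ranks $c$, with an odd number of members of $T$ above $c$}.
 \end{cases}
\]
The \emph{parity assorters} are
\[
 A^{\pm}_{c,T}(b)\equiv\frac12+
 \frac{\delta\pm\big(\chi_{c,T}(b)-\bar\chi_{c,T}(p)\big)}{4}.
\]
There are $2C|\mathcal T|$ of them. If $\ln(C/v)\le C$, the bound on their number
follows from Lemma~\ref{lem:library}. Otherwise it follows from
$|\mathcal T|\le2^C$.

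\paragraph{Slack.}
Each parity assorter takes values in a subinterval of $[0,2]$ of length $1/2$
and has mean $1/2+\delta/4$ under $p$. Its slack is therefore at least
$\delta/2=v/(6C^2)$.

\paragraph{Sufficiency.}
Suppose $q$ satisfies all the assertions, so that
$|\bar\chi_{c,T}(q)-\bar\chi_{c,T}(p)|<\delta$ for all $c$ and $T$. Let $Z$ be
any set of standing candidates and let $c\in Z$. Apply (\ref{eq:library}) to the
set $U$ of candidates that a ballot $b$ ranks above $c$. It shows that
$\E_{T\sim\mu_Z}\chi_{c,T}(b)$ is within $\delta$ of the indicator that $b$
counts for $c$. (Both vanish if $b$ does not rank $c$.) Hence every tally under
$q$ is within $3\delta$ of the corresponding tally under $p$.

Suppose that $c_1,\ldots,c_C$ is a possible elimination order under $q$, with
winner $c_C\ne w$. Let $\pi$ give probability $(j-1)/\binom C2$ to the ballot
$(c_j)$, for each $j$. Set
\[
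 \gamma\equiv6\delta\binom C2<v\le1,\qquad p'\equiv(1-\gamma)p+\gamma\pi.
\]
When $c_i,\ldots,c_C$ are standing and $j>i$, the tally of $c_j$ minus that of
$c_i$ under $p'$ is at least $-6\delta+\gamma/\binom C2=0$. So the same order is
possible under $p'$. But $\|p-p'\|\le\gamma<v$, a contradiction.

\paragraph{Sample size.}
Use the comparison assorter of \cite[\S3.2]{stark20} with upper bound $u=2$ and
assorter margin $\delta/2$. It is $B=(1-\omega/2)/(2-\delta/4)$, where $\omega$
is the value of the parity assorter on the CVR minus its value on the card. Under
the null, $B$ has mean at most $1/2$, so for sampling with replacement the running
product of $2B$ is a nonnegative supermartingale. We may reject when it reaches
$1/\alpha$. Each error-free card multiplies it by
$1/(1-\delta/8)\ge e^{\delta/8}$, so $\lceil8\ln(1/\alpha)/\delta\rceil$ draws
suffice for all the assertions at once. \qed

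\section{An Assortment of Hard Elections}\label{sec:construction}

We build an election whose early rounds can go in exponentially many ways, all
of which elect $w$. For each way, there is an alteration of the votes that steers
the count along it and defeats $w$. A null that contains many of these altered
elections contains their average, in which the alterations largely cancel.

\subsection{The election}

Let $(a,s)=(1,2)$, or let $s$ be a positive multiple of 5 and $a=2s/5$. Let $d$,
$t$, and $\ell$ be positive integers with $h\equiv dt\ge a+2$. Define
\[
 g\equiv st,\quad \rho\equiv(1-a/s)^d,\quad L\equiv3a,\quad W\equiv L(a+1),
 \quad R\equiv h(L+2+\rho/2).
\]
The candidates are:
\begin{itemize}
\item $h$ \emph{teams} of $s$ \emph{selectors} each, grouped into $d$
\emph{blocks} $J_1,\ldots,J_d$ of $t$ teams each, so that a block has $g$
selectors;
\item \emph{gates} $y_i$, \emph{targets} $x_i$, and \emph{rivals} $r_i$, for
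$1\le i\le h$;
\item two more candidates, $w$ and $z$.
\end{itemize}
That makes $(s+3)h+2$. We also allow any number of \emph{idle} candidates, whom
nobody ranks. Let $J\equiv J_1\times\cdots\times J_d$. The ballots have the
following weights, for every $i$.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\qquad}l}
\hline
Ballot & Weight\\
\hline
each ordering of each team & $W/s!$\\
$(y_i)$ & $L$\\
\emph{probe} $(i,j)$: $(y_i,j_1,\ldots,j_d,x_i)$, for each $j\in J$ & $g^{-d}$\\
$(x_i)$ & $L+2$\\
$(r_i,x_1,\ldots,x_h,z)$ & $L+2+\rho/2$\\
$(z,w)$ & $R/2$\\
$(w)$ & $R$\\
\hline
\end{tabular}
\end{center}
The total weight is $hM$, where
\[
 M\equiv W+2L+3+\tfrac52(L+2+\rho/2),\qquad 2\le M\le29a^2.
\]
One unit of weight is $D\equiv4a\,s!\,(s\ell g)^d$ cards, so $N=hMD$. Every
weight in the table, and in Section~\ref{sec:altered}, is then a whole number of
cards. In this section, tallies are measured in units of weight.

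The intended count runs as follows. Each team shrinks to $a$ members, who then
have $W/a=L+3$ apiece. The gates fall next, releasing the probes. A fraction
$\rho$ of the probes miss all the surviving selectors and lift the targets above
the rivals. A target therefore collects the rivals' ballots and keeps them from
$z$, whose elimination elects $w$.

\subsection{The margin}

\begin{lemma}\label{lem:margin}
Candidate $w$ wins with margin $v\ge\rho/(25M)$.
\end{lemma}

\begin{proof}
Remove ballots of weight at most $\Delta\equiv h\rho/25$, and add the same weight
of arbitrary \emph{new} ballots. Since $h\ge3$, $L\ge3$, and $\rho\le3/5$, we have
$\Delta\le R/200$ and $L+3\le2R/5$. Fix any run of the count, including a final
round in which only the winner stands. We show that $w$ wins.

Let $\tau_1\le\tau_2\le\tau_3$ be the first rounds in which the smallest tally is
at least
\[
 L+1/2,\qquad L+3/2,\qquad L+2+0.8\rho,
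\]
respectively. The tally of $w$ is always at least $R-\Delta>L+3$, and it is the
smallest tally in the last round in which $w$ stands. So these three rounds exist
and $w$ stands in round $\tau_3$. A candidate eliminated before one of these
rounds had a tally below the corresponding threshold.

\emph{Most teams have shrunk by round $\tau_1$.}
Each gate originally has first-preference weight $L+1$. One that is eliminated
before $\tau_1$ has had more than $1/2$ of it removed, so there are at most
$2\Delta$ such gates. In round $\tau_1$, then, the selectors hold original probes
of weight at most $2\Delta$ and new ballots of weight at most $\Delta$. A team
with more than $a$ members standing holds at least $(a+1)(L+1/2)\ge W+1$, so there
are at most $3\Delta$ such teams. Suppose $n_k$ of them are in block $k$. The
fraction of $j\in J$ whose entries have all been eliminated is at least
\[
 \prod_{k=1}^d\Big(1-\frac as\Big)\Big(1-\frac{n_k}t\Big)
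 \ge\rho\Big(1-\frac{3\Delta}t\Big)
 =\rho\Big(1-\frac{3d\rho}{25}\Big)\ge0.9\rho,
\]
because $d\rho\le d(3/5)^d\le0.72$.

\emph{Some target stands in round $\tau_3$.}
A gate standing in round $\tau_2$ holds new ballots of weight at least $1/2$, so
at most $2\Delta<h/10$ gates stand then. There are at most $10\Delta/\rho=0.4h$
indices $i$ for which the ballot $(x_i)$ and the probes $(i,j)$ together lost
weight more than $\rho/10$. Choose an $i$ with neither defect. The tally of $x_i$
is at least $L+2-\rho/10>L+3/2$, so $x_i$ stands in round $\tau_2$. From then on,
its tally is at least $L+2+0.9\rho-0.1\rho$, so it stands in round $\tau_3$.

\emph{Candidate $z$ is eliminated before $w$.}
A rival standing in round $\tau_3$ holds new ballots of weight at least
$0.3\rho$, so fewer than $h/6$ rivals stand then. From round $\tau_3$ on, the
standing target with the smallest index therefore has tally at least
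$5R/6-\Delta$. While any target stands, $z$ has at most $R/2+\Delta$. Thus
neither that target nor $w$ can be eliminated while $z$ stands.

Once $z$ is gone, $w$ has at least $3R/2-\Delta$. Any candidate other than $w$ and
$z$ appears on original ballots of weight at most $R+L+3$; for a selector, the
weight is at most $W+h\le R$. Such a candidate's tally is at most
$7R/5+\Delta<3R/2-\Delta$. Hence $w$ wins. Finally,
$\Delta/(hM)=\rho/(25M)$. \qed
\end{proof}

\subsection{Many ways to lose}\label{sec:altered}

Let $\mathcal S$ be the collection of sets $S$ consisting of exactly $a$ members
of each team. For $S\in\mathcal S$, a selector $c$, and $j\in J$, define
\[
 \phi_S(c)\equiv\begin{cases}1,&c\notin S,\\-1/\ell,&c\in S,\end{cases}
 \qquad\Phi_S(j)\equiv\prod_{k=1}^d\phi_S(j_k).
\]
Expectations over finite sets will be uniform averages. Form the profile $q_S$ by
making three changes:
\begin{enumerate}
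\item Change the weight of every probe $(i,j)$ to $g^{-d}(1-\Phi_S(j))\ge0$.
\item Restore the total weight by adding blank ballots of weight
\[
 h\,\E_{j\in J}\Phi_S(j)=h\big(1-a/s-a/(s\ell)\big)^d\ge0.
\]
\item For each $c\in S$, change one card from $(w)$ to $(c)$.
\end{enumerate}

\begin{lemma}\label{lem:lose}
Under $q_S$, candidate $w$ loses however ties are broken.
\end{lemma}

\begin{proof}
Idle candidates go first. While all gates stand, a selector whose team has $n$
members standing has tally $W/n$, plus one card if it is in $S$. Now $W/n\le L$
for $n>a$, and $W/a=L+3$. Gates, targets, and rivals have at least $L+1$, and $w$
and $z$ have more than $L+3$. By induction, as long as a selector outside $S$
stands, only selectors outside $S$ can have the smallest tally. They all go.

The gates, with $L+1$ each, go next. No probe reaches a target, because a probe
that avoids $S$ has $\Phi_S(j)=1$ and hence weight zero. The targets therefore
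stay at $L+2$ and go next, followed by the rivals, at $L+2+\rho/2$. Now $z$ has
$3R/2$, while $w$ has less than $R$ as long as $z$ stands. So $w$ is eliminated
before $z$. \qed
\end{proof}

\section{One Null Can Do Only So Much}

\subsection{Averaging within a null}

For $f:J\to\mathbb R$ and $S\in\mathcal S$, let
$X_f(S)\equiv\E_{j\in J}\,f(j)\Phi_S(j)$.

\begin{lemma}\label{lem:average}
Consider a sufficient set of $K$ assertions for the election of
Section~\ref{sec:construction}. There is a function $f:J\to\{-1,1\}$ such that one
of the assertions has slack at most
\[
 \frac1M\Big[\big(K\,\E_{S\in\mathcal S}|X_f(S)|^m\big)^{1/m}+(sg)^{-d}\Big]
 \quad\text{for every }m\ge1.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lose}, each $q_S$ lies in one of the $K$ nulls. So one null
contains $q_S$ for all $S$ in a set $F\subseteq\mathcal S$ with
$|F|\ge|\mathcal S|/K$. By convexity, it contains $q\equiv\E_{S\in F}\,q_S$. Let
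\[
 \Psi\equiv\E_{j\in J}\big|\E_{S\in F}\Phi_S(j)\big|.
\]
The absolute differences in weight between $p$ and $q$ sum to $h\Psi$ over the
probes, to at most $h\Psi$ on the blank ballot, and to $2ah/D$ over the ballots in
the third change. Thus $\|p-q\|\le(\Psi+a/D)/M$. Since $1/N\le a/(DM)$ and
$2a/D\le(sg)^{-d}$, Lemma~\ref{lem:slack}(i) bounds the slack by
$(\Psi+(sg)^{-d})/M$.

Let $f(j)$ be the sign of $\E_{S\in F}\Phi_S(j)$, with either choice at zero. By
Jensen's inequality,
\[
 \Psi=\E_{S\in F}X_f(S)\le\big(\E_{S\in F}|X_f(S)|^m\big)^{1/m}
 \le\big(K\,\E_{S\in\mathcal S}|X_f(S)|^m\big)^{1/m}.
\]
This proves the lemma. \qed
\end{proof}

\subsection{A moment inequality}

\begin{lemma}\label{lem:moment}
Suppose $a=2s/5$. Let $m\equiv\frac35g\ell\ln2>1$ and
$\kappa\equiv\frac45+\frac35\,4^{-\ell}$. For every $f:J\to\{-1,1\}$,
\[
 \E_{S\in\mathcal S}|X_f(S)|^m\le\Gamma^d,\quad\text{where}\quad
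 \Gamma\equiv2g\,(s+1)^t\,\kappa^g\,(3/5)^m.
\]
\end{lemma}

\begin{proof}
First consider a single block. Let $c$ range over its $g$ selectors, and let $S$
be a uniform choice of $a$ members from each of its $t$ teams. For a real function
$\psi$ on the block, let $(G\psi)(S)\equiv\E_c\,\psi(c)\phi_S(c)$. We claim that
\begin{equation}\label{eq:block}
 \E_S|(G\psi)(S)|^m\le\Gamma\,\E_c|\psi(c)|^m.
\end{equation}
We may assume $\max_c|\psi(c)|=1$, so that $\E_c|\psi(c)|^m\ge1/g$. Write
$Y=(G\psi)(S)$. The inequality $y^m\le e^{m(y-1)}$, for $y\ge0$, gives
\begin{equation}\label{eq:exp}
 |5Y/3|^m\le2^{g\ell(Y-3/5)}+2^{g\ell(-Y-3/5)}.
\end{equation}
Exactly $3g/5$ selectors are outside $S$, so
\[
 2^{g\ell(Y-3/5)}=\prod_{c\notin S}2^{\ell(\psi(c)-1)}\prod_{c\in S}2^{-\psi(c)}.
\]

We bound the expectation of the product on the right. The law of $S$ results from
including each selector independently with probability $2/5$ and conditioning on
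getting $a$ from every team. That event has probability at least $(s+1)^{-t}$,
because $a$ is the mode of the Binomial$(s,2/5)$ distribution. Therefore
\[
 \E_S\,2^{g\ell(Y-3/5)}\le(s+1)^t
 \prod_c\Big[\tfrac35\,2^{\ell(\psi(c)-1)}+\tfrac25\,2^{-\psi(c)}\Big].
\]
The bracket is convex in $\psi(c)\in[-1,1]$. It equals $4/5$ at $1$ and $\kappa$
at $-1$, so it is at most $\kappa$. The same bound for $-\psi$ handles the second
term of (\ref{eq:exp}). Hence $\E_S|Y|^m\le\Gamma/g$, which proves
(\ref{eq:block}).

For a uniform $S\in\mathcal S$, the sets $S\cap J_k$ are independent, and $X_f$
results from applying $G$ to each of the $d$ arguments of $f$ in turn. At each
step, apply (\ref{eq:block}) with the other arguments fixed, then average over
them. Each step multiplies the $m$th absolute moment by at most $\Gamma$, and
initially $\E_j|f(j)|^m=1$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

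Since $\beta<5/4$, we can choose $\ell$ so that $\beta\kappa<1$. Then choose $s$,
a multiple of 5, so large that
\begin{equation}\label{eq:s}
 8s(s+1)\le(\beta\kappa)^{-s/2}.
\end{equation}
Let $a=2s/5$ and $\theta\equiv(\beta\kappa)^{1/\ell}\in(4/5,1)$. These constants
depend only on $\beta$.

Take $H\ge2(s+3)^2$. Given $C$ and $d\le C/H$, let
\[
 t\equiv\left\lfloor\frac{C-2}{(s+3)d}\right\rfloor\ge s+3.
\]
Use the election of Section~\ref{sec:construction}, with enough idle candidates to
make $C$ in all. By Lemma~\ref{lem:margin} and the formula $N=hMD$, the stated
bounds on $v$ and $N$ hold if $H$ is large enough in terms of $s$ and $\ell$.

Because $(s+3)d\le h$, we have $C\le(s+3)(h+d)+2\le(s+5)h$. So $K\le\beta^C$
implies $K\le(4\beta^s)^h$. Also $(2g)^d=(2st)^d\le(2s)^h$ and $gd=sh$. Using
(\ref{eq:s}),
\[
 K\,\Gamma^d\le\rho^m\big[8s(s+1)(\beta\kappa)^s\big]^h
 \le\rho^m(\beta\kappa)^{gd/2}.
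\]
Since $gd/(2m)=d/(1.2\,\ell\ln2)\ge d/\ell$, it follows that
$(K\Gamma^d)^{1/m}\le\rho\,\theta^d$. Moreover,
$(sg)^{-d}\le25^{-d}\le\rho\,\theta^d$. By Lemmas~\ref{lem:average}
and~\ref{lem:moment}, some assertion has slack at most $2\rho\,\theta^d/M$. By
Lemma~\ref{lem:margin}, that is at most $50\,\theta^dv$. \qed

\subsection{Proof of Theorem~\ref{thm:few}}

Take $(a,s)=(1,2)$ and $\ell=1$, with no idle candidates.
Lemma~\ref{lem:margin} gives $v\ge2^{-d}/725$.

A uniform $S\in\mathcal S$ amounts to one independent random sign $\sigma$ per
team, with $\phi_S$ equal to $\sigma$ on one member and $-\sigma$ on the other.
For $f:J\to\{-1,1\}$, the function $X_f$ is thus a multilinear polynomial of degree
at most $d$ in these signs. It has at most $t^d$ monomials, each with a coefficient
of magnitude at most $2^dg^{-d}=t^{-d}$. Hence $\E X_f^2\le t^{-d}$.

Bonami's inequality \cite[Theorem~9.21]{odonnell} states that a polynomial $X$ of
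degree at most $d$ in independent uniform signs satisfies
\[
 (\E|X|^m)^{1/m}\le(m-1)^{d/2}(\E X^2)^{1/2}\quad\text{for }m\ge2.
\]
Take $m=2+(2\ln K)/d$, so that $K^{1/m}\le e^{d/2}$. Then
\[
 \big(K\,\E|X_f|^m\big)^{1/m}\le\left(\frac{e(m-1)}t\right)^{d/2}
 =\left(\frac{e\,(d+2\ln K)}h\right)^{d/2}.
\]
The term $(sg)^{-d}=(4t)^{-d}$ is smaller than this bound, and $M\ge2$.
Lemma~\ref{lem:average} completes the proof. \qed

\section{Discussion}

\subsection{Why five fourths?}

The parity audit passes from a set $Z$ of standing candidates to a random subset
$T$. Each standing candidate is kept with probability $1/2$, and an eliminated
candidate is never kept. In information theory this is the Z-channel with
crossover probability $1/2$, whose capacity is well known to be $\log(5/4)$. The
capacity is attained by inputs of density $2/5$, which give outputs of density
$1/5$. Those are the density of survivors in our teams and the density of the sets
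in our library. Theorem~\ref{thm:lower} shows that no other assorters have a better
exponential rate.

\subsection{For the record}\label{sec:cvr}

Our lower bounds apply to ballot polling, and to comparison audits built from
assertions about the votes, as in \cite[\S3.2]{stark20}. SHANGRLA also permits an
assorter to depend in other ways on the card's own CVR. A \emph{mismatch-based}
audit \cite{sarwate,mismatch} uses one such assertion: the fraction of incorrect
CVRs is less than the margin. If the CVRs are accurate and the margin is known,
that audit escapes our bounds. Errors that cancel exactly are enough to bring the
bounds back.

For assorters that are functions of the pair (ballot, CVR), define sufficiency and
slack as before, with $p$ replaced by the actual distribution of pairs and with the
CVRs held fixed.

\begin{proposition}
Theorems~\ref{thm:lower} and~\ref{thm:few}, apart from the bound on the number of
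cards, also hold for such assorters, for suitable CVRs that contain errors but have
exactly the same profile as the cards. In Theorem~\ref{thm:few}, the fraction of
incorrect CVRs is at most $25\cdot2^dv$.
\end{proposition}

\begin{proof}
Multiply $D$ by $g^d$. Divide the cards that show probe $(i,j)$ equally among the
CVRs $(i,j')$, $j'\in J$, and make all other CVRs correct. The two profiles agree,
and the fraction of incorrect CVRs is at most $1/M\le25v/\rho$.

In $q_S$, give weight $g^{-2d}(1-\Phi_S(j))$ to ballot $(i,j)$ with CVR $(i,j')$,
and weight $g^{-d}\,\E_j\Phi_S(j)$ to the blank ballot with CVR $(i,j')$. Cards
changed from $(w)$ keep their CVRs. This leaves the CVRs as they were, and the
distance calculation in Lemma~\ref{lem:average} is unchanged.
Lemma~\ref{lem:slack}(i) holds for distributions of pairs that have the same CVRs:
change the cards on which a change of ballot can lower the assorter most. The rest
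of the proofs are the same. \qed
\end{proof}

\subsection{Loose ends}

These are worst-case, asymptotic results. The hard elections have many candidates
and carefully balanced tallies, so they do not conflict with the practical success
of RAIRE. The library of parities comes from a probabilistic argument, and we do not
claim that it helps at the sizes of real contests.

The lower bounds concern a set of assertions fixed before sampling, and their
consequences for sample size assume that cards are drawn uniformly. They do not
cover audits that adapt their assertions to the sample, as AWAIRE does. We also do
not know how many assertions are needed to lose only a constant factor of the
margin, rather than a polynomial in $C$.

\section{Conclusions}

For plurality, $C-1$ half-average nulls preserve the margin exactly. For IRV with
margin at least $e^{-o(C)}$, parity assorters preserve it to within a factor of
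$6C^2$ using $(5/4+o(1))^C$ nulls. In the worst case, no assorters that depend only
on the votes achieve a polynomial factor with a smaller base. Better statistical
tests cannot close the gap under uniform sampling: in the hard elections, any list
with a smaller base contains an assertion that can be falsified by changing far
fewer cards than it takes to change the winner.

\end{document}
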